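# Optimal Regression for Misclassified Competing Risks Data When Misclassification Probabilities Do Not Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression methods for competing risks data with misclassified causes often borrow the misclassification probabilities from another study, and these are seldom exactly right. We determine what this costs in the proportional cause-specific hazards model with $k$ causes, bounded covariates and no smoothness conditions on the baseline hazards. The borrowed probabilities may contain a covariate-free error of size $\varepsilon$ and a further, arbitrary error of size $\rho$. We construct a finite-sample confidence set that is locally minimax, up to constants, for every covariate distribution. For continuous covariates and $\varepsilon$ below an explicit threshold ($1/2$ when $k=2$), we find the exact order of the minimax error of the coefficients jointly in $n$, $\varepsilon$ and $\rho$. When $\rho=0$ it is $n^{-1/2}+\varepsilon^{1-1/k}n^{-1/(2k)}$. Thus a fixed covariate-free error permits uniformly consistent estimation of the coefficients, although not of the cumulative baseline hazards. In the same setting an estimator can adapt to either kind of error, but in general not to both. Finally, in the two-cause logistic model of Balanos et al., the sensitivity parameter is itself root-$n$ estimable from the main study when misclassification depends on a continuous covariate.

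## 1 Introduction

When the cause of failure is recorded with error, the observed cause-specific hazards are mixtures of the true ones, and a standard Cox analysis is biased. The mixture can be undone if the misclassification probabilities are known. Measuring them requires a gold standard that many studies cannot afford, so they are often taken from an external validation study. The analysis then depends on *transportability*, the assumption that both studies have the same probabilities.

HIV programs in East Africa provide an example. Many deaths are recorded as gaps in care, and only some programs trace lost patients to learn their vital status [1, 2]. A program without tracing must borrow the under-reporting rates of another, whose clinics and reporting practices may differ.

Van Rompaye et al. [3] and Ha and Tsodikov [4] studied Cox regression with given misclassification probabilities. Balanos et al. [1] proposed a sieve pseudo-likelihood estimator based on external estimates. They proved consistency under transportability, with main and external samples of comparable size. To examine that assumption, they refitted the model over a grid of values of a logit shift $\eta$. In their data the coefficients changed little, while the predicted risks changed more. This raises the question of how accurately one can estimate anything when transportability fails. To our knowledge, no optimality theory has been available for this question.

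Several ideas from other areas are relevant. A regression model can identify unknown error rates [5]. Zhang, Tian and Li [6] recently obtained root-$n$ estimation under covariate-free label noise in an exponential tilting model with distinct coefficients. When components may nearly coincide, the minimax rate for a $k$-component mixture is $n^{-1/(4k-2)}$ [7, 8]. In imaging, Liu et al. [9] showed that several unknown mixtures of the same $k$ points determine them up to the $k$th root of the noise level, and gave a bound for separated points. These results anticipate two of our exponents. They do not describe the gain from an approximately correct external estimate or its interaction with covariate-dependent error. Nor do they involve censoring and unknown baseline hazards.

In this work, we give a minimax theory for violations of transportability. Theorem 1 gives a confidence set that is optimal up to constants for any bounded covariates. Theorem 2, the main result, gives the exact minimax rate for continuous covariates and $\varepsilon$ below an explicit threshold. Under the same conditions we determine the value of an external sample, contrast coefficients with absolute risks, and establish the limits of adaptation. Theorem 5 treats the two-cause sensitivity model of [1] directly.

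Section 2 describes the model and the estimator, and Section 3 establishes optimality. Section 4 concerns sensitivity parameters that are unknown. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Notation

Let $T$ and $U$ be the failure and censoring times. Let $C$ and $C^*$ be the true and recorded causes, with values in $\{1,\dots,k\}$, $k\ge2$. The covariate $Z\in\mathbb R^d$ has law $G$ and support $\mathcal Z$. For $n$ independent subjects we observe $Z_i$ and
$$N_{ij}(t)=I\{T_i\le\min(t,U_i),\,C_i^*=j\},\qquad Y_i(t)=I\{\min(T_i,U_i)\ge t\},\qquad 0\le t\le\tau .$$
The hazard of true cause $h$ is $\lambda_h(t)\exp(\beta_h^\top z)$, where $\lambda_h\ge0$ is any integrable function. Put $w_h=\int_0^\tau\lambda_h(t)\,dt$. We assume the following, with known constants.

- **C1.** $|Z|\le z_0$, $|\beta_h|\le B$ and $w_-\le w_h\le w_+$, where $0<w_-<w_+$.
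- **C2.** $U$ is independent of $(T,C,C^*)$ given $Z$, and $P(U\ge\tau\mid Z)\ge u_0>0$.

Hence $y(t,z)=E\{Y(t)\mid Z=z\}$ is at least $y_0=u_0\exp(-kw_+e^{Bz_0})$.

We write $|\cdot|$ for the Euclidean norm, $\|\beta\|=\max_h|\beta_h|$, and $\|\cdot\|_1$ for the largest absolute column sum of a matrix. A matrix is *stochastic* if its columns are probability vectors.

### 2.2 Misclassification probabilities

Let $\Pi(t,z)$ have entries $P(C^*=j\mid C=h,T=t,Z=z)$. The analyst has a working matrix $\Pi^0(t,z)$, typically an external estimate, which we treat as fixed. As in [1], we require the following.

- **C3.** $\Pi^0(t,z)$ is stochastic, with diagonal entries at least $c_0>1/2$.

This gives $\|(\Pi^0)^{-1}\|_1\le(2c_0-1)^{-1}$.

For $0\le\varepsilon\le1/2$, let $\mathcal Q_\varepsilon$ be the set of matrices $Q$ such that $\|Q-I\|_1\le2\varepsilon$ and $\Pi^0(t,z)Q$ is stochastic for all $t\le\tau$ and $|z|\le z_0$. For $0\le\rho\le1$, the model $\mathcal P(\varepsilon,\rho)$ allows every mechanism of the form
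$$\Pi(t,z)=\Pi^0(t,z)Q(t)+R(t,z),\qquad Q(t)\in\mathcal Q_\varepsilon,\qquad\|R(t,z)\|_1\le2\rho. \tag{1}$$
The functions $Q$ and $R$ are only required to be measurable. Transportability is the case $\varepsilon=\rho=0$, and $\rho=1$ allows any mechanism. Taking $\Pi^0=I$ and $\rho=0$ describes a study without validation data whose error rates are covariate-free and at most $\varepsilon$.

Each member of the model has a *summary* $\theta=(\beta,w,Q)$, defined by
$$Q\operatorname{diag}(w)=\int_0^\tau Q(t)\operatorname{diag}\{\lambda(t)\}\,dt .$$
The constraints defining $\mathcal Q_\varepsilon$ are convex and act on each column separately, so $Q\in\mathcal Q_\varepsilon$. Let $\Theta_\varepsilon$ be the compact set of summaries. With $v_\beta(z)=(e^{\beta_1^\top z},\dots,e^{\beta_k^\top z})^\top$, define
$$g_\theta(z)=Q\operatorname{diag}(w)v_\beta(z),\qquad g_{\theta,0}(z)=\sum_{j=1}^k g_{\theta,j}(z)=w^\top v_\beta(z).$$
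The function $g_{\theta,0}$ is the all-cause cumulative hazard at $\tau$, which misclassification does not affect.

### 2.3 Estimation approach

Throughout,
$$\delta=n^{-1/2},\qquad\sigma=\delta+\rho,$$
and $\alpha\in(0,1/4]$ is fixed. Let $[z]$ be the unit mass at $z$, and let $G_n=n^{-1}\sum_i[Z_i]$. For a signed measure $\mu$, put
$$\|\mu\|_*^2=\iint e^{-|z-z'|}\,d\mu(z)\,d\mu(z').$$

We reweight every risk set so that it resembles the baseline sample. This removes the need to smooth over time or to model censoring. Balancing weights of this kind were developed by Hirshberg and Wager [10] and, for survival data, by Pham et al. [11].

**Algorithm 1** (confidence set and estimator).

1. For each risk set, choose $W(t)\in[0,1/y_0]^n$ to minimize $\|\zeta_t\|_*$, where $\zeta_t=n^{-1}\sum_i\{Y_i(t)W_i(t)-1\}[Z_i]$. Take the minimizer of least Euclidean norm.
2. Compute
$$\hat\mu_j=\frac1n\sum_i[Z_i]\int_0^\tau W_i(t)\{\Pi^0(t,Z_i)^{-1}dN_i(t)\}_j,\qquad \hat\mu_0=\frac1n\sum_i[Z_i]\int_0^\tau W_i(t)\sum_jdN_{ij}(t).$$
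3. Return the set $\hat{\mathcal C}(\varepsilon,\rho)$ of all $\theta\in\Theta_\varepsilon$ satisfying
$$\|\hat\mu_0-g_{\theta,0}G_n\|_*\le L\delta,\qquad\max_{1\le j\le k}\|\hat\mu_j-g_{\theta,j}G_n\|_*\le L\sigma. \tag{2}$$
4. Let $(\hat\beta,\hat w,\hat Q)$ be any element of this set, or an arbitrary value if it is empty.

The threshold $L$, given after Lemma 1, depends only on $k,d,\alpha$ and the constants in C1–C3.

## 3 Optimality of the proposed estimator

We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds up to constants, and $c$ and $K$ for small and large positive constants. They may depend on $k,d,\tau,\alpha,G$ and the constants in the conditions. Unless stated otherwise, they do not depend on $n,\varepsilon,\rho,\Pi^0$ or the true parameter. The procedures do not use $G$ or the censoring law. The lower bounds hold even if both are known.

Let $\|\cdot\|_{\mathcal Z}$ be the supremum norm on $\mathcal Z$, and define
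$$\mathcal N_K(\theta)=\Big\{\theta'\in\Theta_\varepsilon:\ \|g_{\theta',0}-g_{\theta,0}\|_{\mathcal Z}\le K\delta,\ \ \max_{1\le j\le k}\|g_{\theta',j}-g_{\theta,j}\|_{\mathcal Z}\le K\sigma\Big\}.$$
Let $P_\theta$ be the member of the model with summary $\theta$, constant $\lambda(t)$ and $Q(t)$, and $R=0$.

**Theorem 1.** *Suppose that C1–C3 hold. There are constants $c,K$ for which the following holds for all $n,\varepsilon,\rho$.*

*(a) Under every member of $\mathcal P(\varepsilon,\rho)$ with summary $\theta$, with probability at least $1-\alpha$,*
$$\theta\in\hat{\mathcal C}(\varepsilon,\rho)\subset\mathcal N_K(\theta).$$

*(b) Let $\mathcal S$ be any confidence set for $(\beta,w)$ with coverage at least $1-\alpha$ throughout $\mathcal P(\varepsilon,\rho)$. For every $\theta\in\Theta_\varepsilon$ and $\theta'\in\mathcal N_c(\theta)$,*
$$P_\theta\{(\beta',w')\in\mathcal S\}\ge1/2 .$$

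The attainable precision at each summary is therefore described by a finite-dimensional set. This holds for discrete, continuous and mixed covariates, whether or not the parameter is identified. To evaluate this set we add two conditions.

- **C4.** $G$ dominates a positive multiple of Lebesgue measure on some ball.
- **C5.** $\varepsilon\le\bar\varepsilon$, where $0<\bar\varepsilon<1/2$. If $k\ge3$, then also $(k-1)\bar\varepsilon w_+<(1-\bar\varepsilon)w_-$.

The *minimax error* of $\beta$ over a model is the infimum of those $r$ for which some estimator $\tilde\beta$ satisfies $P(\|\tilde\beta-\beta\|>r)\le\alpha$ throughout the model. That of $w$ is defined in the same way.

**Theorem 2.** *Suppose that C1–C5 hold. For all $n$, $\varepsilon$ and $\rho$, the minimax error of $\beta$ over $\mathcal P(\varepsilon,\rho)$ is of exact order*
$$\sigma+\varepsilon^{\frac{k-2}{k-1}}\sigma^{\frac1{k-1}}+\min\Big\{\varepsilon^{\frac{k-1}{k}}\sigma^{\frac1k},\ \varepsilon^{\frac{2k-2}{2k-1}}\delta^{\frac1{2k-1}}\Big\}, \tag{3}$$
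*where $0^0=1$. The estimator $\hat\beta$ attains this order.*

For two causes, (3) is of order $\sigma+\min\{(\varepsilon\sigma)^{1/2},\varepsilon^{2/3}n^{-1/6}\}$. For any $k$ and $\rho=0$, it is of order
$$n^{-1/2}+\varepsilon^{1-1/k}n^{-1/(2k)} .$$
Thus a fixed covariate-free error slows convergence but leaves no asymptotic bias. A fixed arbitrary error imposes a floor of at least order $\rho$.

The second term of (3) comes from exchanging the coefficients of two causes, which leaves the all-cause hazard unchanged. The third comes from moving $k$ nearby coefficient vectors together. Such a move is detected either from the recorded causes or from the all-cause hazard, which explains the minimum.

A restriction like C5 is necessary when $k=3$. Take $\Pi^0=I$, $\tau=1$, $w_-=1$ and $w_+=m\ge2$, and consider two models with constant baseline hazards.

- In the first, $\beta=(0,b,b)$, $w=(m,1,m-1)$, and cause 1 is recorded as cause 2 with probability $1/m$.
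- In the second, $\beta=(0,0,b)$, $w=(m-1,1,m)$, and cause 3 is recorded as cause 2 with probability $1/m$.

Both have observed hazards $(m-1,\ 1+e^{b^\top z},\ (m-1)e^{b^\top z})$. So $\beta_2$ is not identified at $\varepsilon=w_-/w_+$, which is within a factor $5/2$ of the threshold in C5.

Theorem 2 also determines the value of an external sample.

**Corollary 1.** *Suppose that C1, C2 and C4 hold, and that $\Pi$ is an unknown constant matrix with diagonal entries at least $c_0\in(1/2,1)$. An independent study observes $m$ draws from each column of $\Pi$. For $m$ above a constant, the minimax error of $\beta$ is of exact order*
$$n^{-1/2}+m^{-(k-1)/(2k)}n^{-1/(2k)}.$$

For two causes this is $n^{-1/2}+(mn)^{-1/4}$. When $m\ll n$, it is of smaller order than the error $m^{-1/2}$ of the external estimate.

The next result compares coefficients with cumulative baseline hazards.

**Theorem 3.** *Suppose that C1–C5 hold and $\rho=0$. Restrict the model to $\min_{h\ne l}|\beta_h-\beta_l|\ge\Delta$, where $\Delta\ge0$ is at most a sufficiently small constant. Uniformly in $\Delta$, the minimax errors of $\beta$ and $w$ are, respectively, of exact orders*
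$$\delta+\min\{\varepsilon^{1-1/k}\delta^{1/k},\ \delta\Delta^{1-k}\}\qquad\text{and}\qquad\delta+\min\{\varepsilon,\ \delta\Delta^{-k}\}.$$
*Algorithm 1 attains both without knowing $\Delta$.*

Both parameters are root-$n$ estimable when the covariate effects differ between causes by a fixed amount. Without separation, the coefficients remain estimable, but the error in $w$ is of order at least $\varepsilon$ at every sample size. This agrees with the contrast between coefficients and predicted risks reported in [1].

## 4 Sensitivity analysis

Honest confidence sets require the bounds $\varepsilon$ and $\rho$. We first ask whether point estimation does.

**Theorem 4.** *Suppose that C1–C5 hold.*

*(a) Let $u\mapsto(\varepsilon_u,\rho_u)$, $u\in[0,1]$, be continuous and nondecreasing in both coordinates, with $\varepsilon_1\le\bar\varepsilon$. Choose an element of $\hat{\mathcal C}(\varepsilon_u,\rho_u)$ at the smallest $u$ for which this set is nonempty. The resulting estimator attains (3) over $\mathcal P(\varepsilon_u,\rho_u)$ for every $u$.*

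*(b) Suppose that all entries of $\Pi^0$ are at least $p_0>0$. Fix $\varepsilon>0$ and let $\rho_n=n^{-k/(4k-2)}$. The minimax errors of $\beta$ over $\mathcal P(\varepsilon,0)$ and $\mathcal P(0,\rho_n)$ are of orders $n^{-1/(2k)}$ and $\rho_n$. Over their union, the minimax error is at least of order $n^{-1/(4k-2)}$. Here constants may depend on $\varepsilon$ and $p_0$.*

The size of one kind of violation can thus be left unspecified at no cost in rate. Leaving its kind unspecified can cost a power of $n$.

We now turn to the sensitivity model of [1]. Let $k=2$, and suppose that only cause 2 can be misclassified. Assume that
$$|\Pi_{12}(t,z)-p_\eta(t,z)|\le\rho,\qquad\operatorname{logit}p_\eta(t,z)=a(t)+\gamma^\top z+\eta,\qquad|\eta|\le\varepsilon. \tag{4}$$
The external study supplies the measurable function $a$ and the vector $\gamma$, and $\rho$ accounts for their estimation error. The shift $\eta$ is unknown. We assume $|a(t)|,|\gamma|,\varepsilon\le B$. Define
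$$\hat\nu_\eta=\frac1n\sum_i[Z_i]\int_0^\tau\frac{W_i(t)\,dN_{i2}(t)}{1-p_\eta(t,Z_i)} .$$
Let $\hat{\mathcal D}$ contain all admissible $(\eta,\beta,w)$ that satisfy the first inequality in (2) and
$$\|\hat\nu_\eta-w_2e^{\beta_2^\top z}G_n\|_*\le L\sigma.$$

**Theorem 5.** *Suppose that C1, C2 and (4) hold. For a sufficiently large constant $L$, with probability at least $1-\alpha$, the set $\hat{\mathcal D}$ contains the true value, and each of its elements $(\eta',\beta',w')$ satisfies the following.*

*(a) Suppose that $\operatorname{Var}(Z)$ is nonsingular and that $\mathcal Z$ contains a line segment on which $\gamma^\top z$ is not constant. Then*
$$|\eta'-\eta|+\|\beta'-\beta\|+|w'-w|\lesssim\sigma,$$
*with a constant that may depend on $\gamma$.*

*(b) Suppose that C4 holds and that $p_\varepsilon(t,z)\le1-c_0<1/2$ for $t\le\tau$ and $|z|\le z_0$. Then, uniformly in $\gamma$,*
$$\|\beta'-\beta\|\lesssim\sigma+\min\Big\{\sqrt{\varepsilon\sigma},\ \frac{\sigma}{|\gamma|}\Big\},\qquad|\eta'-\eta|\lesssim\frac{\sigma}{(|\gamma|+|\beta_1-\beta_2|)^2}.$$

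*In case (b), if $a$ is constant and $\rho=0$, the bound for $\beta$ is the exact minimax order for every $\gamma$.*

If $\rho\lesssim n^{-1/2}$, part (a) gives root-$n$ estimation of $\eta$ even when the two causes have identical covariate effects. Checking whether $\hat{\mathcal D}$ contains a point with $\eta=0$ gives a level-$\alpha$ test of transportability.

## 5 Discussion

Within the proportional cause-specific hazards model, the main study carries information about errors in borrowed misclassification probabilities. Our results quantify that information and show how to use it at the optimal rate.

This information comes from the regression model, so the guarantees require the model to be correct. We have not optimized constants, and the confidence sets will be conservative. The search over (2) is finite-dimensional but not convex. We report no simulations or data analysis.

The explicit rates require C4, which excludes binary covariates. Theorems 1 and 5(a) allow them. The HIV model fitted in [1] includes sex and has some under-reporting probabilities above one half, so Theorem 5(a) is the relevant result there. Its small fitted slopes suggest that the constant would be large. Sharp constants, and the exact range of $\varepsilon$ in Theorem 2 for $k\ge3$, remain open.

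## Appendix

### Preliminary lemmas

The Fourier transform of $e^{-|z|}$ is a multiple of $(1+|\omega|^2)^{-(d+1)/2}$. Hence $\|\cdot\|_*$ is a multiple of the norm of the Sobolev space $H^{-(d+1)/2}$, on which multiplication by a compactly supported $C^{d+1}$ function is bounded. Let $\|f\|_{\mathrm{sm}}$ be the $C^{d+1}$ norm on $\{|z|\le2z_0\}$. For $\mu$ supported on $\{|z|\le z_0\}$, a smooth cutoff gives
$$\|f\mu\|_*+\Big|\int f\,d\mu\Big|\lesssim\|f\|_{\mathrm{sm}}\|\mu\|_*. \tag{5}$$
Also, $\|\mu\|_*$ is at most the total variation of $\mu$.

**Lemma 1.** *Under C1–C3 there are a constant $L_0$ and a random variable $\xi$, with $E\xi\le L_0\delta$, such that*
$$\|G_n-G\|_*\le\xi,\qquad\|\hat\mu_0-g_{\theta,0}G_n\|_*\le\xi,\qquad\max_{1\le j\le k}\|\hat\mu_j-g_{\theta,j}G_n\|_*\le\xi+L_0\rho .$$
*The constant depends only on $k,d$ and the constants in C1–C3.*

We take $L=L_0/\alpha$.

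*Proof.* The weights $1/y(t,Z_i)$ are feasible in step 1. With these weights, the summands of $\zeta_t$ are independent and centered given the covariates. Therefore the minimizing weights satisfy $E\|\zeta_t\|_*^2\le(ny_0)^{-1}$. Similarly, $E\|G_n-G\|_*^2\le n^{-1}$.

The weights are predictable, and $N_i$ has intensity $Y_i(t)\Pi(t,Z_i)\operatorname{diag}\{\lambda(t)\}v_\beta(Z_i)$. By (1), $\hat\mu_j-g_{\theta,j}G_n$ is the sum of three terms.

The first is $n^{-1}\sum_iM_{ij}[Z_i]$, where $M_{ij}$ is a martingale integral with integrand bounded by $\{y_0(2c_0-1)\}^{-1}$. Given the covariates, these integrals are uncorrelated across subjects. Their second moments are bounded, because each subject fails at most once. This term has expected norm $O(\delta)$.

The second is $\sum_h\int_0^\tau Q_{jh}(t)\lambda_h(t)\,e^{\beta_h^\top z}\zeta_t\,dt$. By (5), its expected norm is $O(\delta)$.

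The third arises from $(\Pi^0)^{-1}R$ and has total variation $O(\rho)$. It sums to zero over $j$, since $\mathbf1^\top(\Pi^0)^{-1}R=\mathbf1^\top R=0$. Finally, $\hat\mu_0=\sum_j\hat\mu_j$. ∎

For a polynomial $f$, let $\|f\|$ be its largest absolute coefficient. The next lemma uses an ideal-theoretic argument in the tradition of Bautin ideals [12].

**Lemma 2.** *Let $g(z)=\sum_{l=1}^{2k}c_le^{b_l^\top z}$, with real $c_l$ and $|b_l|\le B$. Then $\|g\|_{\mathcal Z}\lesssim\|gG\|_*$. Under C4, every polynomial $f$ of degree at most $2k-1$ also satisfies*
$$\Big|\sum_lc_lf(b_l)\Big|\lesssim\|f\|\,\|gG\|_* .$$

*Proof.* Let $F$ be a real-analytic map from a Euclidean space to a Banach space $\mathbb E$. Let $S$ be a bounded injective linear map from $\mathbb E$ to another Banach space. We claim that $\|F(x)\|\lesssim\|SF(x)\|$ on every compact set.

Fix $x_0$. The ring of germs of real-analytic functions at $x_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. By Krull's theorem, each of its ideals satisfies $J=\bigcap_s(J+\mathfrak m^s)$ [13]. Let $J$ be generated by the functions $\phi'SF$, where $\phi'$ ranges over bounded linear functionals.

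Fix $\phi\in\mathbb E^*$ and $s\ge1$. The Taylor coefficients of $F$ at $x_0$ of order below $s$ span a finite-dimensional space, on which $S$ is injective. By the Hahn–Banach theorem, some $\phi'$ satisfies $\phi'S=\phi$ on this space. Thus $\phi F\in J+\mathfrak m^s$ for every $s$, and so $\phi F\in J$.

It follows that $|\phi F|\le K_\phi\|SF\|$ near $x_0$. By a finite cover, such a bound holds on the whole compact set. The vectors $F(x)/\|SF(x)\|$ with $F(x)\ne0$ are therefore weakly bounded, and the uniform boundedness principle proves the claim.

By homogeneity, assume $\sum_l|c_l|\le1$. Apply the claim with $F(c,b)=g$ and $Sg=gG$, viewed in $H^{-(d+1)/2}$. The choice $\mathbb E=C(\mathcal Z)$ gives the first assertion.

For the second, let $\mathbb E$ consist of the power series $\sum_\nu g_\nu z^\nu$ with finite norm $\sum_\nu|g_\nu|(2z_0)^{|\nu|}$. Under C4, $S$ is injective by analytic continuation. The assertion follows from $\nu!\,g_\nu=\sum_lc_lb_l^\nu$. ∎

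**Lemma 3.** *Under C1–C3 there is $c>0$ with the following property. If $\theta'\in\mathcal N_c(\theta)$, then some $P'\in\mathcal P(\varepsilon,\rho)$, with summary $\theta'$ and $Q(t)\equiv Q'$, has $n$-sample total variation distance at most $1/4$ from $P_\theta$.*

*Proof.* The observed hazards under $P_\theta$ and $P_{\theta'}$ are $m=\Pi^0g_\theta/\tau$ and $m'=\Pi^0g_{\theta'}/\tau$. Their components are bounded below, since $(\Pi^0Q)_{jj}\ge c_0-\varepsilon\ge c_0-1/2$.

If $\rho\le\delta$, take $P'=P_{\theta'}$. Then $|m-m'|\lesssim c\delta$.

If $\rho>\delta$, put $q=m/\mathbf1^\top m$ and $q'=m'/\mathbf1^\top m'$, so that $|q-q'|\lesssim c\rho$. Define a stochastic matrix $\Gamma(t,z)$ as follows. It retains label $j$ with probability $\min(1,q_j/q'_j)$. Otherwise it assigns label $l$ with probability proportional to $(q_l-q'_l)_+$. Then $\Gamma q'=q$ and $\|\Gamma-I\|_1\lesssim c\rho$.

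Obtain $P'$ from $P_{\theta'}$ by using the mechanism $\Gamma\Pi^0Q'$. For small $c$, this satisfies (1). Its observed hazards are $(\mathbf1^\top m')q$. They differ from $m$ by $O(c\delta)$, because $\mathbf1^\top m=g_{\theta,0}/\tau$ and $\mathbf1^\top m'=g_{\theta',0}/\tau$.

In either case, let $\tilde m$ denote the observed hazards under $P'$. The Kullback–Leibler divergence of the samples is
$$nE\int_0^\tau Y(t)\sum_j\{m_j\log(m_j/\tilde m_j)-m_j+\tilde m_j\}\,dt\lesssim nc^2\delta^2=c^2 .$$
Pinsker's inequality completes the proof. ∎

For such a pair, every estimator errs by at least $\|\beta-\beta'\|/2$ with probability at least $3/8>\alpha$ under one of the two laws. The same is true for $w$. All our minimax lower bounds use this observation.

### Proof of Theorem 1

By Markov's inequality, $\xi\le L\delta$ with probability at least $1-\alpha$. On this event, Lemma 1 gives $\theta\in\hat{\mathcal C}$. For any $\theta'\in\hat{\mathcal C}$, the triangle inequality and (5) give
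$$\|(g_{\theta',0}-g_{\theta,0})G\|_*\lesssim\delta,\qquad\|(g_{\theta',j}-g_{\theta,j})G\|_*\lesssim\sigma .$$
Lemma 2 now proves (a).

For (b), take $P'$ from Lemma 3. Then $P_\theta\{(\beta',w')\in\mathcal S\}\ge1-\alpha-1/4\ge1/2$. ∎

### Proof of Theorem 2

**Upper bound.** We use polynomial interpolation, as Wu and Yang [8] do for mixtures. By Theorem 1, it suffices to bound $D=\|\beta-\beta'\|$ for $\theta'\in\mathcal N_K(\theta)$. We may assume $D>0$. We may also assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$.

Put $A=Q\operatorname{diag}(w)$ and $A'=Q'\operatorname{diag}(w')$. These matrices have bounded inverses because $\bar\varepsilon<1/2$. Write $f(\beta)=(f(\beta_1),\dots,f(\beta_k))^\top$. Lemma 2 gives, for polynomials of degree at most $2k-1$,
$$|w^\top f(\beta)-w'^\top f(\beta')|\lesssim\delta\|f\|,\qquad|Af(\beta)-A'f(\beta')|\lesssim\sigma\|f\|. \tag{6}$$

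Choose $h$ with $|\beta_h-\beta'_h|=D$. Project onto $u=(\beta_h-\beta'_h)/D$, writing $x_l=u^\top\beta_l$ and $x'_l=u^\top\beta'_l$. Then $x_h-x'_h=D$, and $|x_l-x'_l|\le D$ for all $l$. Define
$$\omega(y)=\prod_l(y-x_l),\qquad\tilde\omega(y)=\prod_l(y-x'_l).$$

The second inequality in (6), applied to $\omega$, gives $|\omega(x'_l)|\lesssim\sigma$.

The polynomial $\omega(\omega-\tilde\omega)$ has degree at most $2k-1$ and coefficients of order $D$. It vanishes at each $x_l$ and equals $\omega(x'_l)^2$ at $x'_l$. The first inequality in (6) therefore gives $\sum_lw'_l\,\omega(x'_l)^2\lesssim\delta D$. Hence
$$\max_l|\omega(x'_l)|\lesssim\min\{\sigma,\sqrt{\delta D}\}.$$

Now let $f$ be any smooth function on $\mathbb R$. Let $p$ be its interpolating polynomial at $x_1,\dots,x_k$, in the Hermite sense if nodes coincide. Newton's formula gives
$$\|p\|\lesssim|f(x_1)|+\sum_{m=1}^{k-1}\|f^{(m)}\|_\infty,\qquad|f(y)-p(y)|\le\|f^{(k)}\|_\infty|\omega(y)|.$$
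Applying (6) to $p$, we obtain
$$|Af(x)-A'f(x')|\lesssim\sigma\Big\{|f(x_1)|+\sum_{m=1}^{k-1}\|f^{(m)}\|_\infty\Big\}+\|f^{(k)}\|_\infty\min\{\sigma,\sqrt{\delta D}\}. \tag{7}$$

Suppose first that $(k-1)\bar\varepsilon w_+<(1-\bar\varepsilon)w_-$. Take
$$f(y)=\sin\Big\{\frac{\pi\varepsilon}{\bar\varepsilon D}\Big(y-\frac{x_h+x'_h}2\Big)\Big\}.$$
Then $|f|\le1$ and $f(x_h)=-f(x'_h)\ge\varepsilon/\bar\varepsilon$. Every matrix in $\mathcal Q_\varepsilon$ has diagonal entries at least $1-\varepsilon$ and off-diagonal entries at most $\varepsilon$ in absolute value. Thus entry $h$ of $Af(x)-A'f(x')$ is at least
$$(2\varepsilon/\bar\varepsilon)\{(1-\bar\varepsilon)w_--(k-1)\bar\varepsilon w_+\}\gtrsim\varepsilon .$$
Since $|f(x_1)|\lesssim\varepsilon/D$, inequality (7) yields
$$\varepsilon\lesssim\sigma\frac\varepsilon D+\sigma\Big(\frac\varepsilon D\Big)^{k-1}+\Big(\frac\varepsilon D\Big)^k\min\{\sigma,\sqrt{\delta D}\}. \tag{8}$$
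At least one term on the right is of order $\varepsilon$ or larger. Accordingly, one of the following holds:

- $D\lesssim\sigma$;
- $D^{k-1}\lesssim\varepsilon^{k-2}\sigma$;
- both $D^k\lesssim\varepsilon^{k-1}\sigma$ and $D^{2k-1}\lesssim\varepsilon^{2k-2}\delta$.

This proves the bound (3).

It remains to treat $k=2$ with any $\bar\varepsilon<1/2$. The preceding argument covers $\varepsilon$ below a positive constant, so assume $\varepsilon\asymp1$. Between $x'_h$ and $x_h$ there is an open interval of length $D/3$ containing none of the four points. Let $f$ be a smooth step from 0 to 1 across that interval, with $\|f^{(m)}\|_\infty\lesssim D^{-m}$. Let $l$ be the other cause.

- If $f(x'_l)=0$, the entries of $Af(x)-A'f(x')$ sum to at least $w_-$.
- If $f(x_l)=1$, the corresponding entries for $1-f$ sum to at most $-w_-$.
- Otherwise, $Af(x)-A'f(x')$ is column $h$ of $A$ minus column $l$ of $A'$. Its entry $h$ exceeds its entry $l$ by at least $2(1-2\bar\varepsilon)w_-$.

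In each case the left side of (7) is bounded below for $f$ or $1-f$, and (8) follows.

**Lower bound.** We take all coefficient vectors along one unit vector $u$ and identify them with scalars. Put $\zeta=u^\top z$ and $\bar w=(w_-+w_+)/2$. Choose $c_1>0$ with $(k+1)c_1\le B$. In each construction we exhibit $\theta'\in\mathcal N_c(\theta)$ and apply Lemma 3.

*First term.* Shifting all coefficients by a small multiple of $\delta$ gives a lower bound of order $\delta$. Next take $Q=I$ and equal $w_h$, and exchange two coefficients that differ by a small multiple of $\rho$. This leaves $g_{\theta,0}$ unchanged and gives a lower bound of order $\rho$. If $\sigma\ge\varepsilon$, then (3) is of order $\sigma$ and we are done.

Assume now that $\sigma<\varepsilon$, and put
$$Q^*=(1-\varepsilon/2)I+\frac{\varepsilon}{2k}\mathbf1\mathbf1^\top .$$
A matrix with unit column sums whose entries are within $\varepsilon/(2k)$ of those of $Q^*$ is stochastic and belongs to $\mathcal Q_\varepsilon$. Below, $0<s\le c\varepsilon$ and $0\le r\le c_1$.

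*Second term.* Let $x=(0,sr,r,2r,\dots,(k-2)r)$, and let $x'$ exchange its first two entries. Lagrange interpolation at the $k-1$ nodes $x_l$, $l\ne2$, gives
$$e^{x_2\zeta}=e^{x_1\zeta}+\sum_lb_le^{x_l\zeta}+O(sr^{k-1}),$$
where $b_2=0$ and $|b|\lesssim s$. The matrix $M=I+(\mathbf e_1-\mathbf e_2)b^\top$ has unit column sums, and $Mv_x=v_{x'}+O(sr^{k-1})$. Take
$$\theta=(x,\bar w\mathbf1,Q^*M),\qquad\theta'=(x',\bar w\mathbf1,Q^*).$$
Their all-cause hazards agree, and $g_\theta-g_{\theta'}=O(sr^{k-1})$. Choose $s=c\varepsilon$ and $r=c_1(\sigma/\varepsilon)^{1/(k-1)}$. The displacement $sr$ then has the order of the second term of (3).

*Third term.* We perturb a single moment, a device familiar from mixtures and super-resolution [7, 14]. The map
$$(w,y)\mapsto\Big(\sum_hw_hy_h^m\Big)_{m=0}^{2k-1}$$
has a nonsingular, confluent Vandermonde Jacobian at $w_h=\bar w$, $y_h=h$. Increase its last coordinate by $s$ and keep the others fixed. The inverse function theorem gives
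$$(w',y')=(w,y)+s(\dot w,\dot y)+O(s^2).$$
For every polynomial $f$ of degree at most $2k-1$, the sum $\sum_h\{\dot w_hf(h)+\bar w\dot y_hf'(h)\}$ equals the coefficient of $y^{2k-1}$ in $f$. Taking $f(y)=(y-h)\prod_{l\ne h}(y-l)^2$ shows that $\dot y_h>0$. Taking $f(y)=y$ then shows that $\dot w\ne0$.

Let $\ell_l$ be the Lagrange basis at $1,\dots,k$, and set $M_{hl}=\ell_l(y'_h)$. Then $M=I+O(s)$, and the matched moments give $w'^\top M=w^\top$. Take
$$\theta=\big(ry,\ w,\ Q^*\operatorname{diag}(w')M\operatorname{diag}(w)^{-1}\big),\qquad\theta'=(ry',w',Q^*).$$
The matrix in $\theta$ has unit column sums and equals $Q^*+O(s)$, so both summaries are admissible. Interpolation gives $Mv_{ry}=v_{ry'}+O(sr^k)$. Taylor expansion, with moments matched through degree $2k-2$, controls the all-cause hazard. Altogether,
$$g_\theta-g_{\theta'}=O(sr^k),\qquad g_{\theta,0}-g_{\theta',0}=O(sr^{2k-1}),\qquad\|\beta-\beta'\|\asymp sr,\qquad|w-w'|\asymp s. \tag{9}$$
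Choose $s=c\varepsilon$ and $r=c_1\min\{(\sigma/\varepsilon)^{1/k},(\delta/\varepsilon)^{1/(2k-1)}\}$. This gives the third term of (3). ∎

### Proof of Corollary 1

Let $\Pi^0$ be the empirical matrix from the external study. With probability at least $1-\alpha/2$, we have $\|\Pi^0-\Pi\|_1\le Km^{-1/2}$. For large $m$, C3 then holds with a smaller constant, and $(\Pi^0)^{-1}\Pi\in\mathcal Q_\varepsilon$ for some $\varepsilon\asymp m^{-1/2}$. Apply Theorem 2 with $\rho=0$ at level $\alpha/2$.

For the lower bound, fix a constant $\Pi^0$ with positive entries and diagonal entries above $c_0$. Use the preceding constructions with $\rho=0$ and $\varepsilon=cm^{-1/2}$. The two external samples have Kullback–Leibler divergence $O(m\varepsilon^2)=O(c^2)$. For small $c$, the combined data therefore have total variation distance below $1/2$. This suffices because $\alpha\le1/4$. ∎

### Proof of Theorem 3

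Let $\theta'\in\mathcal N_K(\theta)$. The proof of Theorem 2 gives
$$D\lesssim\delta+\varepsilon^{1-1/k}\delta^{1/k}\lesssim\delta^{1/k}.$$
Taking $f=1$ in (6) gives $|w-w'|\lesssim\delta+\varepsilon$. These bounds suffice if $\delta\ge c\Delta^k$.

Otherwise, for small $c$, we have $D\le\Delta/2$. Put $M=(A')^{-1}A$. By (6),
$$f(\beta')=Mf(\beta)+O(\delta\|f\|).$$
For a point $y$ and a finite list of points $S$, define
$$f_{y,S}(x)=\prod_{b\in S}u_b^\top(x-b),$$
where $u_b$ is a unit vector in the direction of $y-b$. This polynomial has bounded coefficients, vanishes on $S$, and equals $\prod_b|y-b|$ at $y$.

Taking $y=\beta'_h$ and $S=\{\beta_1,\dots,\beta_k\}$ gives $|\beta'_h-\beta_h|\Delta^{k-1}\lesssim\delta$.

For $l\ne h$, taking $y=\beta_l$ and $S=\{\beta'_h\}\cup\{\beta_m:m\ne l\}$ gives $|M_{hl}|\Delta^k\lesssim\delta$. Since $M\mathbf1=\mathbf1+O(\delta)$, it follows that $M=I+O(\delta\Delta^{-k})$. The identity $w^\top=w'^\top M$ now gives the bound for $w$.

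Lower bounds of order $\delta$ follow by shifting $\beta$ or rescaling $w$ at a separated configuration. When $\delta<\varepsilon$, use (9) with $s=c\min(\varepsilon,\delta r^{-k})$. Both configurations are $\Delta$-separated if $r\ge2\Delta$. Take $r=2\Delta$ for $w$, and $r=\max\{2\Delta,c_1(\delta/\varepsilon)^{1/k}\}$ for $\beta$. ∎

### Proof of Theorem 4

(a) The sets $\hat{\mathcal C}(\varepsilon_u,\rho_u)$ increase with $u$. By compactness, if one is nonempty then a smallest such $u$ exists. On the event in Theorem 1(a) for the true $u$, the selected index is at most $u$. The estimate therefore belongs to $\hat{\mathcal C}(\varepsilon_u,\rho_u)$, and the upper bound in Theorem 2 applies.

(b) The separate rates follow from (3). Repeat construction (9) with $I$ in place of $Q^*$, a small fixed $s$, and $r=c_1\delta^{1/(2k-1)}$. Because the entries of $\Pi^0$ are at least $p_0$, the matrix in $\theta$ belongs to $\mathcal Q_\varepsilon$. Moreover, $sr^{2k-1}\le c\delta$ and $sr^k\le c\rho_n$.

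We have $P_\theta\in\mathcal P(\varepsilon,0)$. The law $P'$ from Lemma 3 has $Q(t)\equiv I$, so it belongs to $\mathcal P(0,\rho_n)$. Their coefficients differ by order $r\asymp n^{-1/(4k-2)}$. ∎

### Proof of Theorem 5

For a candidate $\eta'$, put $s=\eta'-\eta$ and
$$\chi(x)=\log\int_0^\tau\frac{1+e^{a(t)+x+\eta'}}{1+e^{a(t)+x+\eta}}\,\lambda_2(t)\,dt .$$
On bounded intervals, $|\chi-\log w_2|\asymp|s|$, and each derivative of $\chi$ is $O(|s|)$.

The statistic $\hat\nu_{\eta'}$ is affine in $e^{\eta'}$. Apply the proof of Lemma 1 to its two coefficients and to $\hat\mu_0$. With probability at least $1-\alpha$, we obtain $\|G_n-G\|_*\lesssim\delta$, the first inequality in (2) at the truth, and
$$\sup_{|\eta'|\le\varepsilon}\|\hat\nu_{\eta'}-e^{\beta_2^\top z+\chi(\gamma^\top z)}G_n\|_*\lesssim\sigma .$$
At $\eta'=\eta$ we have $\chi=\log w_2$, which proves coverage.

For an element of $\hat{\mathcal D}$, define
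$$\varphi(z)=(\beta_2-\beta'_2)^\top z+\chi(\gamma^\top z)-\log w'_2 .$$
On the same event,
$$\|w'_2e^{\beta_2'^\top z}(e^\varphi-1)G\|_*\lesssim\sigma,\qquad\|\{w^\top v_\beta-w'^\top v_{\beta'}\}G\|_*\lesssim\delta. \tag{10}$$

**Step 1: a curvature bound.** We claim that
$$\|\varphi\|_{L^2(G)}\gtrsim|s||\gamma|^2. \tag{11}$$

In case (a), consider the functions $(\chi-\log w_2)/s$, extended by continuity to $s=0$. They depend continuously on $\eta$, $\eta'$ and the law of $a(t)$ under $\lambda_2(t)\,dt/w_2$. These parameters range over a compact set, with the weak topology on the law. Each function is analytic on $\mathbb R$ and has limits 0 and 1 at $-\infty$ and $+\infty$. It is therefore not affine on any interval. By the segment condition, its composition with $\gamma^\top z$ has positive $L^2(G)$ distance from the affine functions. Compactness bounds this distance below, proving (11) with a constant depending on $\gamma$.

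In case (b), write $p=p_\eta$ and $p'=p_{\eta'}$. Let $\mathsf E$ and $\mathsf{Var}$ refer to the law of $t$ proportional to the integrand defining $\chi$. At $x=\gamma^\top z$,
$$\chi''=\mathsf E\{(p'-p)(1-p-p')\}+\mathsf{Var}(p'-p).$$
Since $p,p'\le1-c_0<1/2$, we have $\chi''\ge cs$ when $s>0$. When $s<0$, bounding the variance by the second moment gives
$$\chi''\le\mathsf E\{(p'-p)(1-2p)\}\le-c|s| .$$
Thus second differences of $\varphi$ in direction $\gamma$, with a fixed small step inside the ball of C4, have magnitude at least $c|s||\gamma|^2$. Integration proves (11).

**Step 2: cause 2.** The function $\varphi$ is the sum of its affine Taylor polynomial at zero and a remainder whose $\|\cdot\|_{\mathrm{sm}}$ norm is $O(|s||\gamma|^2)$. In both cases $\operatorname{Var}(Z)$ is nonsingular, so $\|\cdot\|_{\mathrm{sm}}$ and the $L^2(G)$ norm are equivalent on affine functions. Hence (11) implies $\|\varphi\|_{\mathrm{sm}}\lesssim\|\varphi\|_{L^2(G)}$.

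Because $\varphi$ is bounded, (5) and (10) give
$$\|\varphi\|_{L^2(G)}^2\lesssim\int\varphi(e^\varphi-1)w'_2e^{\beta_2'^\top z}\,dG\lesssim\sigma\|\varphi\|_{\mathrm{sm}} .$$
Therefore $\|\varphi\|_{\mathrm{sm}}\lesssim\sigma$. Put $D_h=|\beta_h-\beta'_h|$. Using (11), $\nabla\varphi(0)$ and $\varphi(0)$, we obtain
$$|s||\gamma|^2\lesssim\sigma,\qquad D_2\lesssim\sigma+|s||\gamma|,\qquad|w'_2-w_2|\lesssim\sigma+|s|,\qquad|s|\lesssim\sigma+|w'_2-w_2|. \tag{12}$$

**Step 3: cause 1.** In case (a), (12) gives $|s|+D_2+|w'_2-w_2|\lesssim\sigma$. Lemma 2 and (10) then give
$$\|w_1e^{\beta_1^\top z}-w'_1e^{\beta_1'^\top z}\|_{\mathcal Z}\lesssim\sigma .$$
Taking logarithms and using the nonsingularity of $\operatorname{Var}(Z)$ proves (a).

In case (b), put $\Delta=|\beta_1-\beta_2|$. The first inequality in (6) holds by (10) and Lemma 2. For polynomials of degrees zero and one, it gives
$$w'_1(\beta'_1-\beta_1)+w'_2(\beta'_2-\beta_2)+(w'_2-w_2)(\beta_2-\beta_1)=O(\delta).$$
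Together with (12), this yields
$$D_1\lesssim\sigma+D_2+|s|\Delta,\qquad|s|\Delta\lesssim\sigma+D_1+D_2. \tag{13}$$

Apply the same inequality in (6) to the quadratic $f_{\beta_1,\{\beta'_1,\beta_2\}}$ defined in the proof of Theorem 3. This gives
$$D_1\Delta\lesssim\delta+(\Delta+D_1+D_2)D_2 .$$
If $\Delta\ge KD_2$ for a large enough $K$, then $D_1\lesssim D_2+\sigma/\Delta$. If $\Delta<KD_2$, the same bound follows from (13). Combining it with (12) and (13), we get
$$D_1+D_2\lesssim\sigma+\sqrt{|s|\sigma},\qquad|s|\Delta^2\lesssim\sigma+|s||\gamma|\Delta .$$
Since $|s||\gamma|^2\lesssim\sigma$, the second inequality gives $|s|\Delta^2\lesssim\sigma$. Both bounds in (b) now follow, using $|s|\lesssim\min(\varepsilon,\sigma/|\gamma|^2)$ for the first.

**Step 4: the lower bound.** If $\delta\ge\varepsilon$, shift both coefficient vectors by a small multiple of $\delta$. Otherwise set
$$r=\max\{|\gamma|,\sqrt{\delta/\varepsilon}\},\qquad s=c\delta/r^2\le c\varepsilon .$$
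Let $u=\gamma/|\gamma|$, or any unit vector if $\gamma=0$. Use constant baseline hazards, and start from $\eta=0$, $w_1=w_2=\bar w$, $\beta_2=0$ and $\beta_1=-c_2ru$, where $c_2$ is a small constant.

For the alternative take $\eta'=s$. With $p=p_0(t,0)$ and $p'=p_s(t,0)$, define
$$w'_2=w_2\frac{1-p}{1-p'},\qquad\beta'_2=(p'-p)\gamma,\qquad w'_1=w_1+w_2-w'_2,\qquad w'_1\beta'_1=w_1\beta_1-w'_2\beta'_2 .$$
The two recorded hazards of cause 2 have the same value and gradient at $z=0$, and so do the two all-cause hazards. Since $w'-w=O(s)$ and $\beta'-\beta=O(sr)$, all observed hazards differ by $O(sr^2)=O(c\delta)$. The divergence calculation in Lemma 3 therefore applies.

Finally,
$$w'_1(\beta'_1-\beta_1)=(w'_2-w_2)\beta_1-w'_2(p'-p)\gamma .$$
Both terms are nonpositive multiples of $u$, and the first has magnitude of order $sr$. The minimax error is thus at least of order $\delta/r=\min\{\delta/|\gamma|,\sqrt{\varepsilon\delta}\}$. This is also at least of order $\delta$, because $r$ is bounded. ∎

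## References

1. Balanos T, Yiannoutsos CT, Pabon-Rodriguez FM, Nan H, Bakoyannis G. Semiparametric regression for misclassified competing risks data. arXiv:2605.16652, 2026.
2. Mpofu PB, Bakoyannis G, Yiannoutsos CT, Mwangi AW, Mburu M. A pseudo-likelihood method for estimating misclassification probabilities in competing-risks settings when true-event data are partially observed. *Biometrical Journal* 2020;62:1747–1768.
3. Van Rompaye B, Jaffar S, Goetghebeur E. Estimation with Cox models: cause-specific survival analysis with misclassified cause of failure. *Epidemiology* 2012;23:194–202.
4. Ha J, Tsodikov A. Semiparametric estimation in the proportional hazard model accounting for a misclassified cause of failure. *Biometrics* 2015;71:941–949.
5. Hausman JA, Abrevaya J, Scott-Morton FM. Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics* 1998;87:239–269.
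6. Zhang Q, Tian Q, Li P. Neyman–Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623, 2026.
7. Heinrich P, Kahn J. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 2018;46:2844–2870.
8. Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 2020;48:1981–2007.
9. Liu P, Yu S, Sabet O, Pelkmans L, Ammari H. Mathematical foundation of sparsity-based multi-illumination super-resolution. arXiv:2202.11189, 2022.
10. Hirshberg DA, Wager S. Augmented minimax linear estimation. *Annals of Statistics* 2021;49:3206–3227.
11. Pham K, Hirshberg DA, Huynh-Pham PM, Santacatterina M, Lim SN, Zabih R. A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278, 2024.
12. Françoise JP, Yomdin Y. Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis* 1997;146:185–205.
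13. Ruiz JM. *The Basic Theory of Power Series.* Vieweg; 1993.
14. Batenkov D, Goldman G, Yomdin Y. Super-resolution of near-colliding point sources. arXiv:1904.09186, 2019.
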